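# A Barrier at One Half for Joint Routing and Scheduling With Few Duplex Patterns in Millimeter-Wave Backhaul Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-duplex millimeter-wave (mmWave) backhaul must at all times divide its base stations into transmitters and receivers. We call such a division a *duplex pattern*. The optimal schedules of Yuan, Lin, Widmer and Hollick may use about one pattern per base station. We study how far this number can be reduced, for downlink max-min throughput under the no interference model with free routing.

The main result is a lower bound. For every fixed $\epsilon>0$, there are networks with $n$ base stations in which a fraction $1/2+\epsilon$ of the optimum requires $\Omega(\log n)$ patterns, and hence as many timeslots. These networks have bounded hop count and in-degree. They are *RF-rich*: every node has enough RF chains for all its incoming streams and for all its outgoing streams.

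For RF-rich networks, both the constant $1/2$ and the order $\log n$ are tight. In any such network, $2k$ patterns achieve a fraction $\frac12-\frac{1}{2(3^k-1)}$ of the optimum. A fraction $1-\epsilon$ takes $\Theta(\epsilon^{-2}\log n)$ patterns in the worst case, for small $\epsilon$ and $n\ge\epsilon^{-60}$. With arbitrary numbers of RF chains, two patterns always achieve $1/4$ of the optimum, and this ratio is tight.

## I. Introduction

Dense mmWave cellular networks cannot afford a fiber connection at every base station (BS). With self-backhauling, a few wired *macro BSs* supply many *relay BSs* over multi-hop wireless paths. Narrow beams let many links work concurrently, and a BS with several radio frequency (RF) chains can serve several data streams. A half-duplex BS, however, must use all its active RF chains in the same direction.

Yuan et al. [1] formulated joint routing and scheduling in such networks as the *maximum throughput fair scheduling* (MTFS) problem. A basic solution of their linear programs uses at most one timeslot more than there are relay BSs. Each timeslot may have its own set of transmitters. A change of this set needs a guard interval and agreement between neighbors, so a frame should contain few different sets.

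We ask whether a number of patterns that is independent of the network size can give nearly optimal throughput. It cannot: no such number guarantees more than half of the optimum. Table I lists our bounds for RF-rich networks. The lower bounds also hold for the number of timeslots, and for the general model of [1], which contains these networks. They need no complexity assumption.

**Table I.** Worst-case number of patterns for RF-rich networks with at most $n$ BSs.

| Fraction of the optimal max-min throughput | Number of patterns |
|---|---|
| $1/4$, $\ 7/16$, $\ 25/52$ | at most $2$, $4$, $6$, respectively |
| $1/2-\epsilon$ | $O(\log(1/\epsilon))$ |
| any fixed $\beta\in(1/2,1)$ | $\Theta(\log n)$ |
| $1-\epsilon$, for $\epsilon\le 1/200$ and $n\ge\epsilon^{-60}$ | $\Theta(\epsilon^{-2}\log n)$ |

We review earlier work in §II and fix the model in §III. In §IV we give an algorithm whose ratio approaches $1/2$ on RF-rich networks, and on all networks if it may use three times as many RF chains. §V presents the barrier at $1/2$, and §VI treats near-optimal throughput. §VII extends the barrier to random access, and §VIII lists open questions. The longer proofs are in the appendix.

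## II. Related Work

The closest work is [1]. It proves that half-duplex MTFS is NP-hard. For realistic spatial multiplexing it gives approximation ratios of order $1/r_{\max}$, where $r_{\max}$ is the largest number of RF chains at a node. It does not ask how much throughput a short schedule loses.

Linear bounds on the size of an optimal schedule are known in related models. Cardone, Tuninetti and Knopp [2] show that $N+1$ listen/transmit states attain the approximate capacity of a Gaussian network with $N$ half-duplex relays. Rasekh, Guo and Madhow [3] exploit sparse optimal allocations in mmWave backhaul. Ezzeldin et al. [4] compute optimal half-duplex schedules for nodes with a single beam. For general packing and covering programs, Klein and Young [5] prove lower bounds of order $\epsilon^{-2}\log n$ on the support of near-optimal solutions. Their instances are not networks.

Short schedules are common in protocol design. The 2P protocol [6] alternates two patterns on a bipartite topology, and [7] uses short cyclic schedules for mmWave nodes whose radio units all send or all receive. If every link must be served, the patterns have to cover the network by directed cuts. This takes a number of patterns logarithmic in the chromatic number (see, e.g., [8]). That bound says nothing about joint routing and scheduling, because traffic can avoid a link that is never served. We know of no earlier result that determines the throughput achievable with a bounded number of patterns when routing is free.

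Our proofs borrow several ideas. The flipping step in §IV is a flow version of Erdős's argument that a maximum cut contains half of the edges at every vertex [9]. The linear program and the three node roles follow the factor-two algorithms for maximum directed cut [10], [11]. Joining nearly antipodal points of a sphere is the Borsuk graph construction (see [12]), and cutting by a random hyperplane is as in [13]. The sampling step in Appendix E is Maurey's empirical method, and its last step is the Plotkin bound. The counting argument in §VI adapts the one of Larsen and Nelson [14].

## III. System Model

### A. Half-Duplex Schedules

We use the half-duplex model of [1] with no interference between links. A *network* $D$ is a directed multigraph with $n$ vertices, divided into macro BSs $B(D)$ and relay BSs $M(D)$. An arc $e$ is a data stream with rational capacity $c(e)>0$. Node $v$ has $r(v)$ RF chains. No arc enters a macro BS, and every relay BS is reachable from a macro BS.

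For a vertex set $S$, let $\delta^-(S)$ and $\delta^+(S)$ be the sets of entering and leaving arcs, and let $\delta(S)$ be their union. For a vector $y$ and an arc set $F$, we write $y(F)=\sum_{e\in F}y_e$.

A *timeslot* activates a set of arcs. At most $r(v)$ of them may be incident to $v$, and no node may have both an entering and a leaving active arc. A *schedule* is a finite list of timeslots of arbitrary lengths that sum to one. If arc $e$ is active for time $t_e$, the throughput of a relay BS $v$ is
$$\sum_{e\in\delta^-(v)}c(e)t_e-\sum_{e\in\delta^+(v)}c(e)t_e .$$

### B. Duplex Patterns

**Definition 1 (Duplex Pattern).** A *duplex pattern* is a set $T\subseteq V(D)$ of transmitters. An arc $(u,v)$ is *open* in $T$ if $u\in T$ and $v\notin T$.

We label each timeslot with a pattern in which all its arcs are open. The timeslot lengths then define the *pattern distribution* of the schedule. The *open time* $a_e$ is the probability that $e$ is open under this distribution. A schedule *uses $K$ patterns* if its timeslots can be labeled with at most $K$ patterns. In particular, every schedule with $K$ timeslots uses $K$ patterns.

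**Definition 2 (RF-Rich Network).** A network is *RF-rich* if $r(v)\ge\max(|\delta^-(v)|,|\delta^+(v)|)$ for every node $v$.

In an RF-rich network, half-duplex operation is the only scheduling constraint. For an arbitrary network $D$, let $D^{\times3}$ denote the network with the same arcs and $3r(v)$ RF chains at each node $v$.

### C. Optimization Goal

The *value* of a schedule is the smallest throughput of a relay BS. Let $\theta^*(D)$ be the largest value of any schedule, which is the primary objective of MTFS. Let $\theta_K(D)$ be the largest value of a schedule that uses $K$ patterns. The patterns, their lengths and the routes may all depend on $D$.

**Lemma 1.** *Fix a pattern distribution with open times $a_e$, and let $\theta\ge0$.*

1. *If a schedule with this distribution has value at least $\theta$, then $\sum_{e\in\delta^-(S)}c(e)a_e\ge\theta|S|$ for all $S\subseteq M(D)$.*
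2. *Let $h\in[0,1]^{E(D)}$ satisfy $h(\delta^-(v))\le r(v)$ and $h(\delta^+(v))\le r(v)$ for all $v$. Suppose that*
$$\sum_{e\in\delta^-(S)}c(e)h_ea_e\ge\theta|S|\qquad\text{for all }S\subseteq M(D).\tag{1}$$
*Then a schedule with this distribution and value $\theta$ exists and can be found in polynomial time.*

*Proof.* Both parts are standard flow arguments, given in Appendix A. ∎

## IV. Approaching One Half With a Constant Number of Patterns

### A. Linear Program

Let $x_v$ be the time for which node $v$ transmits, and let $y_e$ be the active time of arc $e$. Every schedule gives a feasible solution of
$$
\begin{aligned}
\max\quad&\theta\\
\text{s.t.}\quad&\textstyle\sum_{e\in\delta^-(v)}c(e)y_e-\sum_{e\in\delta^+(v)}c(e)y_e\ge\theta&&v\in M(D),\\
&0\le y_e\le\min(x_u,1-x_v)&&e=(u,v)\in E(D),\\
&y(\delta(v))\le r(v),\quad 0\le x_v\le1&&v\in V(D).
\end{aligned}\tag{2}
$$
Its optimum $\bar\theta$ is therefore at least $\theta^*(D)$.

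Put $f_e=c(e)y_e$. By flow decomposition, we can decrease $y$ until $f$ is a sum of path flows that delivers exactly $\bar\theta$ to each relay BS. Then
$$f(\delta^-(S))-f(\delta^+(S))=\bar\theta|S|\ \text{ for all }S\subseteq M(D),\qquad f(E(D))\le n^2\bar\theta.\tag{3}$$

### B. The Alternating Rounds Algorithm

Fix $k\ge1$ and define
$$\alpha_k=\frac12-\frac1{2(3^k-1)},\qquad \Lambda_i=\frac{3^i-1}{3^k-1}\quad(0\le i\le k).$$
The frame is divided into $k$ *rounds* $(\Lambda_{i-1},\Lambda_i]$. Each round has two equal halves, and each half has one pattern.

For $x\in[0,1]$, let $\ell(x)$ be the smallest $i\ge0$ with
$$4\alpha_k\max(x,1-x)\le1+3\Lambda_i.\tag{4}$$
Since $1+3\Lambda_{k-1}=4\alpha_k$, we have $\ell(x)\le k-1$.

During the first $\ell(x_v)$ rounds, node $v$ is a transmitter if $x_v>1/2$ and a receiver otherwise. In every later round it *alternates*: it transmits in one half and receives in the other. A single bit $b_v$ says in which half it transmits.

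The open time of an arc $e=(u,v)$ depends on the bits only through whether $b_u=b_v$. Let $\bar a_e$ be the mean of its values in the two cases.

**Lemma 2.** *Every arc satisfies $\bar a_e\ge\max(\alpha_ky_e,\,1/6)$.*

*Proof.* The calculation is in Appendix B. ∎

An average over the bits does not yet give a schedule, because a fixed choice of bits may close many arcs completely. Algorithm 1 chooses the bits so that routing can make up for those arcs.

> **Algorithm 1: Alternating rounds** (parameters $k\ge1$ and $0\le\eta<\alpha_k$)
>
> 1. Solve (2) and decrease $y$ so that (3) holds.
> 2. Set $h_e=\alpha_ky_e/\bar a_e$ for every arc and $b_v=0$ for every node.
> 3. While some set $S$ violates (1) for $\theta=(\alpha_k-\eta)\bar\theta$, flip $b_v$ for all $v\in S$.
> 4. Return the schedule given by part 2 of Lemma 1.

### C. Approximation Ratios

**Theorem 1.** *For every $k\ge1$:*

1. *$\theta_2(D)\ge\theta^*(D)/4$ for every network $D$;*
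2. *$\theta_{2k}(D)\ge\alpha_k\theta^*(D)$ for every RF-rich network $D$;*
3. *$\theta_{2k}(D^{\times3})\ge\alpha_k\theta^*(D)$ for every network $D$.*

*For $\eta>0$, Algorithm 1 attains each ratio up to an additive $\eta$, in time polynomial in the input size, $k$ and $1/\eta$.*

*Proof.* Every flip increases the total usable capacity. Appendix B has the details. ∎

The first ratio is exact.

**Proposition 1.** *The infimum of $\theta_2(D)/\theta^*(D)$ is $1/4$, both over all networks and over RF-rich networks.*

*Proof.* Take an RF-rich network with a macro BS $o$ and relay BSs $u_1$, $u_2$ and $w_i,w_i'$ for $0<i<N$. The arcs $(o,u_1)$, $(u_1,u_2)$ and $(w_i,w_i')$ have capacity $C$. The arcs $(u_1,w_i)$ and $(u_2,w_i)$ have capacities $2i/N$ and $2-2i/N$. As $C\to\infty$, the arcs of capacity $C$ need vanishing time, and all other arcs can be active together. Hence $\theta^*\ge1-o(1)$.

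Now consider a schedule of positive value with patterns $T_1,T_2$ of lengths $\lambda,1-\lambda$. The arc $(u_1,u_2)$ is open in one pattern, say $T_1$, and $u_1$ must receive in the other. So $u_1$ can send only in $T_1$, and $u_2$ only in $T_2$.

Each $w_i$ must send to $w_i'$ and therefore receives in only one pattern. Lemma 1 with $S=\{w_i,w_i'\}$ bounds the value by $\max(\lambda i/N,(1-\lambda)(1-i/N))$. Choose $i$ with $|i/N-(1-\lambda)|\le1/N$. The bound is then at most $\lambda(1-\lambda)+1/N\le1/4+1/N$. ∎

## V. Exceeding One Half Requires Logarithmically Many Patterns

### A. From Templates to Networks

A lower bound must hold for every routing. We therefore build networks in which the demand of each node and its private leaves is much larger than the traffic that the node forwards to others.

**Definition 3 (Template).** A *template* $G$ of depth $L$ has a root $o$ in layer $0$ and further vertices in layers $1,\dots,L$. Each vertex $w\ne o$ has a rational *target* $\tau(w)\in(0,1]$ and a nonempty list of *parents* from earlier layers. The list may contain repetitions.

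For a distribution $\mu$ on vertex sets $T$, the *reception* of $w$ is
$$R_\mu(w)=\Pr[u\in T,\ w\notin T],$$
where $T\sim\mu$ and $u$ is an independent, uniformly chosen entry of the parent list. The template is *feasible* if some $\mu$ satisfies $R_\mu(w)\ge\tau(w)$ for all $w\ne o$.

**Lemma 3.** *Let $G$ be a feasible template of depth $L$ with $N$ vertices, and let $0<\eta<1$. There is an acyclic RF-rich network $D$ with $V(G)\subseteq V(D)$ and the following properties.*

1. *It has one macro BS and at most $(3N/\eta)^L$ BSs. Its paths have at most $L$ arcs. No in-degree exceeds the length of the longest parent list.*
2. *If a schedule has value at least $\beta\theta^*(D)$, where $\beta>0$, then its pattern distribution $\mu$ satisfies $R_\mu(w)\ge\beta(1-\eta)\tau(w)$ for all template vertices $w\ne o$.*

*Proof.* The network is constructed in Appendix C. ∎

### B. The Barrier

**Theorem 2.** *For every $0<\epsilon<1/2$ there is a constant $C$ with the following property. For every $K\ge1$, there is an RF-rich network $D$ with at most $2^{CK}$ BSs such that*
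$$\theta_K(D)<\left(\tfrac12+\epsilon\right)\theta^*(D).$$
*The network is acyclic and has one macro BS. Its path lengths and in-degrees are $O(\epsilon^{-2})$.*

*Proof.* Appendix D gives the construction and Appendix E the analysis. ∎

The idea is as follows. Template vertices lie on a high-dimensional sphere, and parents are nearly antipodal to their children. A random hemisphere of transmitters opens every arc for almost half of the time.

With $K$ patterns, it is not enough to find one arc that is always closed, as Theorem 1 shows. We need a node whose entering arcs are open for only about a quarter of the time *on average*. The template therefore contains a child for every possible parent list. If all children do better than a quarter, the minimax theorem gives, at each position and layer, one mixture of children that does so against all their possible parents. The Borsuk–Ulam theorem then finds two antipodal positions with the same mixtures in every layer. This yields more pairwise negatively correlated vectors than can exist.

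## VI. The Number of Patterns for Near-Optimal Throughput

The next theorem shows that the order $\log n$ in Theorem 2 is tight for RF-rich networks. It also gives the dependence on the error near the optimum.

**Theorem 3.**

1. *Let $D$ be RF-rich with $n$ BSs, and let $0<\epsilon<1$. Then $\theta_K(D)\ge(1-\epsilon)\theta^*(D)$ for $K=\lceil16\epsilon^{-2}\ln n\rceil$.*
2. *There is an absolute constant $c_0>0$ with the following property. For $0<\epsilon\le1/200$ and $n\ge\epsilon^{-60}$, some RF-rich network $D$ with at most $n$ BSs satisfies $\theta_K(D)<(1-\epsilon)\theta^*(D)$ for all $K\le c_0\epsilon^{-2}\ln n$. It has one macro BS, paths of at most four arcs, and in-degrees at most two.*

*Proof.* Part 1 follows by sampling and part 2 by counting. Both are proved in Appendix F. ∎

Together, Theorems 1–3 give a sharp threshold.

**Corollary 1.** *Fix $\beta\in(0,1)$. Let $K_\beta(n)$ be the smallest $K$ such that $\theta_K(D)\ge\beta\theta^*(D)$ for every RF-rich network $D$ with at most $n$ BSs. Then $K_\beta(n)=O(1)$ if $\beta<1/2$, and $K_\beta(n)=\Theta(\log n)$ if $\beta>1/2$.*

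## VII. Extension to Random Access and Uplink Traffic

A network can produce exponentially many patterns without coordinating them. Divide the frame into $K$ phases. In phase $i$, let each node $v$ repeatedly and independently choose to be a transmitter with some probability $\psi_v(i)$. The pattern distribution is then a mixture of $K$ product distributions. Private randomness of this kind does not overcome the barrier.

**Corollary 2.** *In the network of Theorem 2, every schedule whose pattern distribution is a mixture of $K$ product distributions has value below $(1/2+\epsilon)\theta^*(D)$.*

*Proof.* The argument in Appendix E is carried out for such mixtures. ∎

All results also hold for pure uplink traffic. Reversing every arc and complementing every pattern turns one problem into the other.

## VIII. Conclusion

In half-duplex backhaul networks without interference, no fixed number of duplex patterns or timeslots guarantees more than half of the optimal max-min throughput. For RF-rich networks the threshold is exactly one half. Six patterns guarantee 48% of the optimum at any network size, whereas 51% needs logarithmically many in the worst case.

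The lower bound is a worst-case statement. Its networks have widely varying capacities and nodes with many RF chains, and the constant $C$ grows quickly as $\epsilon\to0$.

Two questions remain open. First, with arbitrary numbers of RF chains and no additional ones, we only know that the limiting ratio for boundedly many patterns lies between $1/4$ and $1/2$. Second, we do not know whether boundedly many patterns give nearly optimal throughput when the number of RF chains per node is bounded.

## Appendix

### A. Proof of Lemma 1

For part 1, sum the throughputs over $S$. Arcs inside $S$ cancel, so $\theta|S|\le\sum_{e\in\delta^-(S)}c(e)t_e$. Moreover $t_e\le a_e$.

For part 2, give arc $e$ the capacity $c(e)h_ea_e$. Merge the macro BSs into a source, and join each relay BS to a new sink by an arc of capacity $\theta$. By (1) and the max-flow min-cut theorem, some flow $f'$ delivers exactly $\theta$ to every relay BS.

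Put $h'_e=f'_e/(c(e)a_e)\le h_e$, with $h'_e=0$ if $a_e=0$. The arcs open in a pattern $T$ form a bipartite multigraph, and the restriction of $h'$ to them satisfies the degree bounds $r$. By total unimodularity, this restriction is a convex combination of arc sets that satisfy the same bounds. Such a combination can be found in polynomial time [15].

Divide the time of each pattern according to its combination. Arc $e$ is then active for time $h'_ea_e$ and carries $f'_e$. ∎

### B. Proofs of Lemma 2 and Theorem 1

Write $\alpha=\alpha_k$. The definitions give
$$\Lambda_i-3\Lambda_{i-1}=2-4\alpha\qquad(1\le i\le k).\tag{5}$$

*Proof of Lemma 2.* For $x\in[0,1]$, define a function $p_x$ on $(0,1]$. On $(0,\Lambda_{\ell(x)}]$ it equals $1$ if $x>1/2$ and $0$ otherwise. Elsewhere it equals $1/2$. Note that $\ell(1/2)=0$. Hence $1-p_x=p_{1-x}$ for all $x$, and $p_x$ is pointwise nondecreasing in $x$.

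With independent uniform bits, node $v$ is a transmitter at time $s$ with probability $p_{x_v}(s)$. For $e=(u,v)$, put $w=\min(x_u,1-x_v)\ge y_e$ and $i=\ell(w)$. Then
$$\bar a_e=\int_0^1p_{x_u}(s)\,p_{1-x_v}(s)\,ds\ \ge\ \int_0^1p_w(s)^2\,ds .$$

If $w>1/2$, the last integral is $(1+3\Lambda_i)/4$, which is at least $\alpha w$ by (4).

If $w\le1/2$, the integral is $(1-\Lambda_i)/4$. For $i=0$, this is $1/4\ge\alpha w$. For $i\ge1$, the minimality of $i$ gives $4\alpha(1-w)>1+3\Lambda_{i-1}$. By (5), this is equivalent to $4\alpha w<1-\Lambda_i$.

Thus $\bar a_e\ge\alpha y_e$ in all cases. Finally, every node alternates in the last round, whose length is $1-\Lambda_{k-1}\ge2/3$. So $\bar a_e\ge\frac14\cdot\frac23=\frac16$. ∎

*Proof of Theorem 1.* We first check the RF chain condition of Lemma 1. By Lemma 2, $h_e\le\min(1,3y_e)$. The bound $h_e\le1$ suffices in an RF-rich network. The bound $h_e\le3y_e$ and (2) suffice in $D^{\times3}$. For $k=1$ we have $\bar a_e=\alpha=1/4$, so $h=y$ and the condition holds in $D$ itself.

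It remains to show that step 3 terminates. Put $g_e=h_ea_e$ and $\Phi=\sum_ec(e)g_e$. The two possible values of $g_e$ are nonnegative and sum to $2h_e\bar a_e=2\alpha y_e$. Hence $0\le g_e\le2\alpha y_e$.

Flipping the bits of $S$ replaces $g_e$ by $2\alpha y_e-g_e$ on $\delta(S)$ and changes no other $g_e$. On $\delta^+(S)$ we use the bound $\alpha y_e-g_e\ge-\alpha y_e$. Together with (3), this gives
$$
\begin{aligned}
\tfrac12\Delta\Phi&=\sum_{e\in\delta(S)}c(e)(\alpha y_e-g_e)\\
&\ge\alpha f(\delta^-(S))-\alpha f(\delta^+(S))-\sum_{e\in\delta^-(S)}c(e)g_e\\
&=\alpha\bar\theta|S|-\sum_{e\in\delta^-(S)}c(e)g_e\ >\ \eta\bar\theta|S|.
\end{aligned}
$$
The last inequality holds because $S$ violates (1).

For $\eta=0$, each flip strictly increases $\Phi$, and there are finitely many bit vectors. The algorithm therefore stops with a schedule of value $\alpha\bar\theta\ge\alpha\theta^*(D)$. This proves parts 1–3.

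For $\eta>0$, we have $0\le\Phi\le2\alpha f(E(D))\le n^2\bar\theta$, so there are at most $n^2/(2\eta)$ flips. One maximum flow computation, as in Appendix A, finds a violating set or shows that none exists. ∎

### C. Proof of Lemma 3

Let $Q=\lceil2N/\eta\rceil$. For a vertex $w$ in layer $j\ge1$, put $Q_w=Q^{L-j}$. The root is the macro BS, and all other nodes are relay BSs. The network has two kinds of arcs.

- If $u$ occupies a fraction $\nu>0$ of the parent list of $w$, add an arc $(u,w)$ of capacity $\nu Q_w/\tau(w)$.
- Give each $w\ne o$ a set of $Q_w-1$ new leaves, and join $w$ to each of them by an arc of capacity $Q$.

Assign enough RF chains to make the network RF-rich. It has at most $NQ^{L-1}\le(3N/\eta)^L$ nodes. Vertices in layer $L$ have no leaves, so property 1 holds.

For every pattern distribution $\mu$, the choice of capacities gives
$$\sum_{e\in\delta^-(w)}c(e)a_e=Q_w\,R_\mu(w)/\tau(w).\tag{6}$$

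We claim that $\theta^*(D)\ge1-\eta$. Run a distribution that meets all targets for time $1-\eta/2$. For each $w\ne o$, also run the pattern $\{w\}$ for time $1/Q$. These additional patterns take time at most $N/Q\le\eta/2$. Every leaf arc can now carry one unit. By (6), the arcs entering $w$ can together carry $(1-\eta/2)Q_w$.

We assign flows from the last layer to the first, so that each $w$ draws at most $Q_w$ from its parents. Vertex $w$ needs $(1-\eta)Q_w$ for itself and its leaves. By induction, each template vertex in a later layer draws at most $Q_w/Q$. So $w$ forwards at most $NQ_w/Q\le\eta Q_w/2$ to such vertices. Its total need is at most $(1-\eta/2)Q_w$, which its entering arcs can supply. This proves the claim.

Finally, take a schedule of value at least $\beta\theta^*(D)\ge\beta(1-\eta)$. Let $S$ consist of $w$ and its leaves. Then $|S|=Q_w$ and $\delta^-(S)=\delta^-(w)$. Part 1 of Lemma 1 and (6) give property 2. ∎

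### D. Construction for Theorem 2

Put $\gamma=1/\lceil8/\epsilon\rceil$ and $L=d=\gamma^{-2}$. Let $\mathbb S$ be the unit sphere in $\mathbb R^{KL+1}$, and let $\angle$ denote angular distance.

Choose a maximal set $Z\subset\mathbb S$ whose pairwise angles are at least $\gamma$. Every point of $\mathbb S$ is at angle less than $\gamma$ from some point of $Z$. The usual volume bound gives $|Z|\le(1+\pi/\gamma)^{KL+1}$.

Every template vertex $w\ne o$ has a *position* $z(w)\in Z$ and the target $1/2-\gamma$.

- Layer 1 has one vertex at each position. Its only parent is the root.
- For $2\le j\le L$ and $z\in Z$, let $U_j(z)$ be the set of vertices $u$ in layers $1,\dots,j-1$ with $\angle(z(u),-z)\le2\gamma$. This set is nonempty. For every $d$-tuple of elements of $U_j(z)$, layer $j$ has a vertex at position $z$ whose parent list is that tuple.

Let $W_j(z)$ be the set of vertices of layer $j$ at position $z$.

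**Feasibility.** Choose $x$ uniformly from $\mathbb S$. Let $T$ consist of the root and all $w$ with $x\cdot z(w)>0$. A vertex of layer 1 has reception $1/2$. For any other vertex $w$ and any parent $u$ of $w$,
$$\Pr[u\in T,\ w\notin T]=\frac{\angle(z(u),z(w))}{2\pi}\ge\frac{\pi-2\gamma}{2\pi}\ge\frac12-\gamma .$$
So the template is feasible.

**Size.** Let $N_j$ be the number of vertices in layers $0,\dots,j$. Then $N_1=|Z|+1$, and for $j\ge2$,
$$N_j\le N_{j-1}+|Z|N_{j-1}^d\le N_{j-1}^{d+1}.$$
Hence $\log N_L\le(d+1)^{L-1}\log(|Z|+1)$, which is $O(K)$ for fixed $\epsilon$.

Let $D$ be the network of Lemma 3 with $\eta=\gamma$. It has at most $(3N_L/\gamma)^L\le2^{CK}$ BSs, where $C$ depends only on $\epsilon$. Its path lengths and in-degrees are at most $\gamma^{-2}=O(\epsilon^{-2})$.

### E. Proof of Theorem 2 and Corollary 2

We use the Borsuk–Ulam theorem [12]: every continuous map from the unit sphere in $\mathbb R^{m+1}$ to $\mathbb R^m$ takes the same value at some pair of antipodal points.

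Suppose that a schedule for $D$ has value at least $(1/2+\epsilon)\theta^*(D)$. Suppose also that its pattern distribution $\mu$ is a mixture of $K$ product distributions, with weights $\lambda_1,\dots,\lambda_K$. A single pattern is a product distribution, so this includes every schedule that uses $K$ patterns.

Let $\psi_w(i)\in[0,1]$ be the probability that $w$ transmits in the $i$-th product distribution. On $\mathbb R^K$, put
$$\langle p,q\rangle=\sum_i\lambda_i\,p(i)q(i),\qquad\|p\|^2=\langle p,p\rangle.$$
Let $\mathbf 1$ be the all-one vector. An arc $(u,w)$ has open time $\langle\psi_u,\mathbf 1-\psi_w\rangle$.

By Lemma 3 and $\epsilon\ge8\gamma$, every vertex $w$ with parent list $(u_1,\dots,u_d)$ satisfies
$$\Big\langle\frac1d\sum_{l=1}^d\psi_{u_l},\ \mathbf 1-\psi_w\Big\rangle\ge\Big(\frac12+\epsilon\Big)(1-\gamma)\Big(\frac12-\gamma\Big)\ge\frac14+2\gamma.\tag{7}$$

**Step 1: one mixture of children serves all parents.** Fix $j\ge2$ and $z\in Z$. Let $p$ be any convex combination of the vectors $\psi_u$ with $u\in U_j(z)$. Sample $d$ vertices independently according to this combination, and let $\hat p$ be the average of their vectors. Each coordinate of $\hat p$ has variance at most $1/(4d)$. So some outcome satisfies $\|\hat p-p\|\le\gamma$.

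This outcome is the parent list of a vertex $w\in W_j(z)$. Since $\|\mathbf 1-\psi_w\|\le1$, inequality (7) and the Cauchy–Schwarz inequality give $\langle p,\mathbf 1-\psi_w\rangle\ge1/4+\gamma$.

Consider the finite zero-sum game on $U_j(z)\times W_j(z)$ with payoff $\langle\psi_u,\mathbf 1-\psi_w\rangle$. We have shown that every mixed strategy on $U_j(z)$ has a response with payoff at least $1/4+\gamma$. By the minimax theorem, there is a convex combination $q_j(z)$ of the vectors $\psi_w$, $w\in W_j(z)$, such that
$$\langle\psi_u,\mathbf 1-q_j(z)\rangle\ge\tfrac14+\gamma\qquad\text{for all }u\in U_j(z).$$

Let $q_1(z)$ be the vector of the only vertex in $W_1(z)$. If $i<j$ and $\angle(z',-z)\le2\gamma$, then $W_i(z')\subseteq U_j(z)$. Therefore
$$\langle q_i(z'),\mathbf 1-q_j(z)\rangle\ge\tfrac14+\gamma.\tag{8}$$

**Step 2: antipodal points with equal mixtures.** For $x\in\mathbb S$ and $z\in Z$, let $\phi_z(x)$ be proportional to $\max(0,\gamma-\angle(x,z))$, normalized so that $\sum_z\phi_z(x)=1$. The normalizing sum is positive by the choice of $Z$. Hence the maps
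$$F_j(x)=\sum_{z\in Z}\phi_z(x)\,q_j(z)\in[0,1]^K\qquad(1\le j\le L)$$
are continuous.

If $\phi_{z'}(-x)>0$ and $\phi_z(x)>0$, then $\angle(z',-z)<2\gamma$. Averaging (8) thus gives
$$\langle F_i(-x),\mathbf 1-F_j(x)\rangle\ge\tfrac14+\gamma\qquad\text{for all }x\in\mathbb S\text{ and }i<j.\tag{9}$$
Apply the Borsuk–Ulam theorem to $(F_1,\dots,F_L):\mathbb S\to\mathbb R^{KL}$. It gives a point $x$ with $F_j(x)=F_j(-x)$ for every $j$.

**Step 3: the contradiction.** For this point $x$, put $v_j=F_j(x)-\frac12\mathbf 1$ and $m_j=\langle v_j,\mathbf 1\rangle$. Then $\|v_j\|^2\le1/4$ and $|m_j|\le1/2$. Expanding (9) gives
$$\langle v_i,v_j\rangle\le\tfrac12(m_i-m_j)-\gamma\qquad(i<j).$$

Cover $[-1/2,1/2]$ by $1/\gamma$ intervals of length $\gamma$. One interval contains $m_j$ for all $j$ in a set $I$ with $|I|\ge\gamma L=1/\gamma$. Distinct $i,j\in I$ satisfy $\langle v_i,v_j\rangle\le-\gamma/2$. Hence
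$$0\le\Big\|\sum_{j\in I}v_j\Big\|^2\le\frac{|I|}4-|I|(|I|-1)\frac\gamma2 .$$
It follows that $|I|\le1+1/(2\gamma)$. Since $\gamma<1/2$, this contradicts $|I|\ge1/\gamma$. ∎

### F. Proof of Theorem 3

*Part 1.* Take an optimal schedule with active times $t_e$. Draw $K$ patterns independently. Each is drawn from the optimal pattern distribution with probability $1-\epsilon$, and is a uniformly random vertex set otherwise. Give each pattern the length $1/K$.

In one draw, arc $e$ is open with probability at least $(1-\epsilon)t_e+\epsilon/4$. By Hoeffding's inequality, its open time is more than $\epsilon/4$ below its mean with probability at most $\exp(-K\epsilon^2/8)\le n^{-2}$. Parallel arcs have the same open time, and there are fewer than $n^2$ ordered pairs of distinct nodes. So some outcome has $a_e\ge(1-\epsilon)t_e$ for all arcs.

The optimal schedule satisfies $\sum_{e\in\delta^-(S)}c(e)t_e\ge\theta^*(D)|S|$ for all $S\subseteq M(D)$. Part 2 of Lemma 1 with $h\equiv1$ completes the proof.

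*Part 2.* Put $m=\lfloor n^{1/12}\rfloor\ge\epsilon^{-4}$ and $\sigma=2\epsilon$. Let $s$ be the largest odd integer smaller than $(120\epsilon)^{-2}$. Then $s=\Theta(\epsilon^{-2})$ and $s^2\le m$.

Let $\xi_1,\dots,\xi_m$ be independent fair bits. For a set $A$ of $s$ indices, let $\mathrm{Maj}_A$ be the majority of the bits indexed by $A$. The probability that $\xi_i=\mathrm{Maj}_A=1$ is $1/4$ if $i\notin A$. It is $1/4+\kappa$ if $i\in A$, where
$$\kappa=\frac14\binom{s-1}{(s-1)/2}2^{-(s-1)}\ge\frac1{6\sqrt s}>10\sigma .$$

**Templates.** For each sequence $\mathcal A=(A_1,\dots,A_m)$ of $s$-subsets of $\{1,\dots,m\}$, define a template by the following table. The indices $i,j$ range over $1,\dots,m$. We put $q_{ij}=1/4+\kappa$ if $i\in A_j$, and $q_{ij}=1/4$ otherwise.

| Layer | Vertex | Parents | Target | Transmits when |
|---|---|---|---|---|
| 1 | $u_i$ | $o$ | $1/2$ | $\xi_i=1$ |
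| 1 | $v_j$ | $o$ | $1/2$ | $\mathrm{Maj}_{A_j}=1$ |
| 2 | $\bar u_i$ | $u_i$ | $1/2$ | $\xi_i=0$ |
| 3 | $w_{ij}$ | $(u_i,v_j)$ if $i\in A_j$, else $(\bar u_i,v_j)$ | $q_{ij}$ | some parent receives |
| 4 | $w'_{ij}$ | $w_{ij}$ | $1-q_{ij}$ | never |

With the root always transmitting, the last column defines a distribution that meets every target. The template has at most $6m^2$ vertices. Lemma 3 with $\eta=\epsilon$ gives a network $D_{\mathcal A}$ with at most $(18m^2/\epsilon)^4\le m^{12}\le n$ BSs.

Let $K=\lfloor\frac18s\log_2m\rfloor$. Suppose that every $D_{\mathcal A}$ has a schedule that uses $K$ patterns and has value at least $(1-\epsilon)\theta^*(D_{\mathcal A})$. By Lemma 3, its pattern distribution $\mu$ satisfies
$$R_\mu(w)\ge(1-\epsilon)^2\tau(w)\ge\tau(w)-\sigma$$
for every template vertex $w\ne o$.

**The schedule determines $\mathcal A$.** Let $P(\cdot)$ be the probability under $\mu$ that all listed vertices are transmitters. The targets in layers 1 and 2 give
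$$P(u_i),\,P(v_j)\le\tfrac12+\sigma,\qquad P(u_i,\bar u_i)=P(u_i)-R_\mu(\bar u_i)\le2\sigma .$$

The target of $w'_{ij}$ gives $\Pr[w_{ij}\notin T]\le q_{ij}+\sigma$. If the parents of $w_{ij}$ are $u$ and $v_j$, then
$$2(q_{ij}-\sigma)\le2R_\mu(w_{ij})\le\Pr[w_{ij}\notin T]+P(u,v_j).$$
Hence $P(u,v_j)\ge q_{ij}-3\sigma$.

For $i\in A_j$, this yields $P(u_i,v_j)>1/4+7\sigma$. For $i\notin A_j$, it yields
$$P(u_i,v_j)\le P(v_j)+P(u_i,\bar u_i)-P(\bar u_i,v_j)\le\tfrac14+6\sigma .$$

Round each pattern length down to a multiple of $\sigma/K$. This lowers each $P(u_i,v_j)$ by at most $\sigma$. The rounded value therefore exceeds $1/4+6\sigma$ exactly when $i\in A_j$. So $\mathcal A$ is determined by the rounded lengths and by the roles of the $2m$ vertices $u_i,v_j$ in the $K$ patterns.

**Counting.** Since $K/\sigma+1\le m^2\le2^m$, the number of such descriptions is at most
$$2^{2mK}(K/\sigma+1)^K\le2^{3mK}\le m^{3sm/8}.$$
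The number of sequences $\mathcal A$ is $\binom ms^m\ge(m/s)^{sm}\ge m^{sm/2}$, which is larger. This is a contradiction.

Hence some $\mathcal A$ satisfies $\theta_K(D_{\mathcal A})<(1-\epsilon)\theta^*(D_{\mathcal A})$. The theorem follows because $K=\Omega(\epsilon^{-2}\log n)$ and $\theta_K$ is nondecreasing in $K$. ∎
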